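# On the Price of Debiasing Demographic Parity-based Fair Learning with Overlapping Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing demographic parity (DP) for one sensitive attribute can move the cost of fairness onto the minority, and distributionally robust optimization over that attribute (SA-DRO) has been proposed as a remedy. We determine the price of removing this bias when DP is imposed on many attributes and on their $k$-way intersections. The bias is then far more severe. Once its excess error passes an explicit threshold, every optimal DP-regularized classifier gives a constant prediction to some intersectional group, under any label noise and any standard dependence measure. Our main theorem shows that this sacrifice buys little accuracy. For nearly independent attributes, a margin condition and small disparities, a single fair classifier has worst-group excess error within a constant of the minimax value. The same classifier is within a factor $O((\log\frac1\alpha/\log\log\frac1\alpha)^k)$ of optimal for average excess error and for every SA-DRO divergence and radius, where $\alpha$ is the cost of fairness. The bound depends on neither the number of attributes nor their imbalance. Under smooth label noise the factor becomes a constant, and we prove a matching lower bound for each noise exponent. For $k=1$ and bounded noise, one entropy inequality describes, up to constants, all achievable combinations of accuracy, fairness violation and bias.

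## 1 Introduction

Classifiers used in lending, hiring and public services are often required to accept different demographic groups at equal rates. This requirement, *demographic parity (DP)*, usually costs accuracy. The constraint does not say who should bear the cost, so the learning objective decides.

Lei, Gohari and Farnia (2024) showed how it decides in the case of one sensitive attribute. If labels are deterministic and one group holds more than half of the data, the optimal fair classifier gives every group the majority's label distribution. They proposed *sensitive attribute-based distributionally robust optimization (SA-DRO)* to reduce this inductive bias and evaluated it empirically. They left open the trade-off between accuracy, fairness violation and bias.

For one attribute and deterministic binary labels, the bias is bounded. The optimal common rate lies between the extreme base rates, so the worst group's error is at most twice its minimax value. In practice, however, several attributes are protected at once. Most of their intersections are too small to audit, so DP is imposed on each attribute or on each small set of attributes.

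We show that the bias then becomes unbounded. The cheapest way to repair many disparities at once is to change the predictions of the few people who belong to many affected groups. In the three-attribute example of Section 6, gaps of five percentage points lead the optimal fair classifier to misclassify 65% of one group, although 3.9% is achievable for every group.

The central question is how much accuracy it costs to prevent this. There are exponentially many groups, some arbitrarily rare, so one might expect average and worst-group performance to be far apart. We prove that one classifier nearly optimizes both, along with every SA-DRO objective between them. Our contributions are:

- A general condition under which DP-based learning gives constant predictions to an intersectional group (Theorem 1).
- A fair classifier that is near-optimal for all SA-DRO objectives at once, with a matching lower bound (Theorems 2 and 3).
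- A characterization of the accuracy–fairness–bias trade-off for attribute-wise DP (Theorem 4).

## 2 Related Works

**The Cost of Demographic Parity.** For disjoint groups, the optimal fair error is the value of a barycenter problem (Zhao and Gordon, 2022; Xian et al., 2023). Lei et al. (2024) locate this barycenter when there is a majority. With overlapping groups, the intersectional acceptance rates need not agree, and the barycenter description no longer applies.

**Intersectional Fairness.** Kearns et al. (2018) showed that a marginally fair classifier can be unfair on intersections. Yang et al. (2020) derive the form of the optimal classifier for overlapping groups and give further examples. Molina and Loiseau (2022) bound intersectional unfairness through marginal unfairness. Recent training methods for intersecting groups use mutual information (Monnier et al., 2026) or coherent risk measures (Dentcheva and Tian, 2026). We ask when optimality forces harm on an intersection, and what preventing it costs.

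**Robust and Simultaneous Optimization.** Robust and minimax objectives are standard in fair learning (Hashimoto et al., 2018; Diana et al., 2021). Like Agarwal and Zhang (2022), we apply them to excess risk. Approximating many objectives at once through majorization follows Goel and Meyerson (2006). We know of no earlier guarantee of this kind for overlapping DP constraints.

**Analysis on Product Spaces.** Bourgain (1980) proved that low-order Hoeffding projections are bounded on $L^p$, and Kwapień (2010) obtained the dependence on $p$ that we use. Rzeszut and Wojciechowski (2019) reduce higher orders to the first by random partitions, as we do. Rzeszut (2019) proved interpolation results between $L^1$ and $L^2$ that are dual to statements like our Lemma 2 at a fixed exponent. We need the sharp behavior as $p\to1$ together with a sup-norm constant independent of $p$, and obtain it by a stopping construction.

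Our passage to all radii adapts the strong fundamental lemma of interpolation theory (Cwikel, 1984; Brudnyi and Krugljak, 1991). Theorem 4 uses the entropy argument of Impagliazzo et al. (2014) and the iteration of Hoffmann-Jørgensen (1974). Its dual is close in spirit to the moment estimates of Latała (1997).

## 3 Preliminaries

### 3.1 Fair Supervised Learning

We observe features $\mathbf X$, a label $Y\in\{0,1\}$ and attributes $S=(S_1,\dots,S_d)$ in a finite product $\mathcal S=\prod_j\mathcal S_j$. Each $s\in\mathcal S$ is a *group* and has positive probability. A classifier $h$ outputs $\widehat Y=1$ with probability $h(\mathbf X,S)$.

Let $\eta=\mathbb P(Y=1\mid\mathbf X,S)$. The Bayes prediction is $\widehat Y_0=\mathbf 1\{\eta\ge\frac12\}$, with acceptance rates $b(s)=\mathbb P(\widehat Y_0=1\mid S=s)$. The *shift* and the *burden* of $h$ are

$$f_h(s)=\mathbb P(\widehat Y=1\mid S=s)-b(s),$$
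$$\Delta_h(s)=\mathbb P(\widehat Y\ne Y\mid S=s)-\mathbb P(\widehat Y_0\ne Y\mid S=s).$$

We measure lost accuracy by $A(h)=\mathbb E\Delta_h(S)$ and bias by $W(h)=\max_s\Delta_h(s)$.

For a feasible shift $t\in[-b(s),1-b(s)]$, let $c_s(t)$ be the least burden that produces it. This minimum is attained by a randomized threshold on $\eta$. The function $c_s$ is convex and $1$-Lipschitz, and $c_s(0)=0$. For deterministic labels, $c_s(t)=|t|$.

Our proofs use only $b$ and $c_s$. They therefore also cover the total variation loss of Lei et al. (2024), for which $b(s)=\mathbb P(Y=1\mid S=s)$ and $c_s(t)=|t|$ under any noise.

### 3.2 Fairness Criteria

A classifier is *$k$-fair* if $\widehat Y$ is independent of $S_T=(S_j)_{j\in T}$ whenever $|T|\le k$. For functions on $\mathcal S$, write $f\sim g$ if $\mathbb E[f\mid S_T]=\mathbb E[g\mid S_T]$ for all $|T|\le k$. Then

$$h\text{ is }k\text{-fair}\iff f_h-\mathbb Ef_h\sim g_0,\qquad g_0:=\mathbb Eb-b.\tag{1}$$

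Let $\alpha$ and $\omega$ be the minima of $A$ and $W$ over $k$-fair classifiers. For a divergence $D$ obeying the data-processing inequality and a radius $\delta$, the SA-DRO objective is

$$R_{D,\delta}(h)=\sup\{\mathbb E_Q\Delta_h:\ D(Q\|P_S)\le\delta\}.$$

This family contains $A$ and $W$, and it allows every $f$-divergence. For deterministic labels it is the robust risk of Lei et al. (2024).

### 3.3 Dependence Measures

We use

$$\rho_{TV}(\widehat Y,S_j)=\mathbb E\bigl|\mathbb P(\widehat Y=1\mid S_j)-\mathbb P(\widehat Y=1)\bigr|,$$
$$\mathrm{DDP}(\widehat Y,S_j)=2\sum_{x\in\mathcal S_j}\bigl|\mathbb P(\widehat Y=1\mid S_j=x)-\mathbb P(\widehat Y=1)\bigr|.$$

A *DP regularizer of order $k$* is a function $\Phi(h)\in[0,\infty]$ with two properties. It depends only on the laws of $(\widehat Y,S_T)$ for $|T|\le k$. It does not increase when $\widehat Y$ is replaced, with some fixed probability, by an independent coin of any bias. Penalties and hard constraints on DDP, mutual information, $\chi^2$-information and maximal correlation all qualify.

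## 4 Inductive Biases under Overlapping Sensitive Attributes

We say that $h$ *erases* group $s$ if $\mathbb P(\widehat Y=1\mid S=s)\in\{0,1\}$. Everyone in an erased group receives the same prediction, whatever their features. Define $\Gamma_k=\min\{\mathbb E|g|:g\sim g_0\}$.

**Theorem 1.** *Let $\Phi$ be a DP regularizer of order $k$, and let $h$ minimize $A+\Phi$ with finite value. If $A(h)>\Gamma_k$, then $h$ erases a group. Moreover,*
$$\Gamma_1=\max_j\rho_{TV}(\widehat Y_0,S_j).$$

*Proof.* See Appendix A.1.

The theorem assumes nothing about the noise or the dependence between attributes. The threshold $\Gamma_1$ is set by a single attribute, whereas the cost of fairness accumulates over attributes.

**Corollary 1.** *Let the labels be deterministic, the attributes independent and $\Gamma_1>0$. If more than $70\log(1+1/\Gamma_1)$ attributes satisfy $\rho_{TV}(Y,S_j)\ge\Gamma_1/2$, then every accuracy-optimal $1$-fair classifier erases a group.*

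*Proof.* See Appendix A.4.

## 5 One Classifier for All Distributionally Robust Objectives

We use two conditions, with parameters $r\in[1,2]$ and $\kappa\in(0,\frac12]$.

- **(A1)** For all $s$ and all feasible $t$, we have $\kappa\le b(s)\le1-\kappa$ and $\kappa|t|^r\le c_s(t)\le|t|^r/\kappa$.
- **(A2)** For some product distribution $\mu$, we have $\kappa\le P_S/\mu\le1/\kappa$.

The case $r=1$ covers deterministic labels and bounded noise $|2\eta-1|\ge\kappa$. The case $r=2$ covers scores whose density in each group is bounded above and below on $[0,1]$. Intermediate values correspond to a two-sided margin condition with exponent $1/(r-1)$. Condition (A2) places no restriction on the alphabets or on the imbalance of any attribute.

If $\alpha=0$, some fair classifier has no burden at all. Otherwise, put

$$q=\min\Bigl\{\frac r{r-1},\ 2+\log\frac1\alpha\Bigr\},\qquad L=\Bigl(\frac q{\log q}\Bigr)^k.\tag{2}$$

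**Theorem 2.** *There is a constant $C=C(k,\kappa)$ with the following property. Under (A1) and (A2), if $\omega\le1/C$, then a single $k$-fair classifier $h^\circ$ satisfies*
$$W(h^\circ)\le C\omega\qquad\text{and}\qquad R_{D,\delta}(h^\circ)\le CL\min_{h\ k\text{-fair}}R_{D,\delta}(h)\quad\text{for all }D,\delta.$$
*In particular, $A(h^\circ)\le CL\alpha$. The overall acceptance rate of $h^\circ$ equals that of the Bayes classifier.*

*Proof.* See Appendix A.2.

If $\omega>1/C$, every classifier has $W\le C\omega$. The two bounds $W\le C\omega$ and $A\le CL\alpha$ can therefore always be met together under (A1) and (A2).

The building block of the proof is easiest to see for $k=1$ and independent attributes. The additive shift $\sum_ju_j(S_j)$, with $u_j=\mathbb E[g_0\mid S_j]$, is fair but can be large on rare groups. Clipping it would destroy fairness. We stop the sum instead, and reweight its terms.

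> **Algorithm 1: Stopped additive correction**
>
> 1. Set $\beta=\max\{\max_j\|u_j\|_\infty,(\sum_j\|u_j\|_2^2)^{1/2}\}$ and $M_0=0$.
> 2. For $j=1,\dots,d$, let $E_j$ be the event $\max_{i<j}|M_i|\le4\beta$, and set $M_j=M_{j-1}+u_j(S_j)\mathbf 1_{E_j}/\mathbb P(E_j)$.
> 3. Shift the acceptance rate of group $s$ by $M_d(s)$.

The sum is a martingale, so $\mathbb E[M_d\mid S_j]=u_j$ exactly, while $|M_d|\le8\beta$. The full proof iterates a vector-valued form of this step and applies it at several scales.

**Remark 1.** The two inequalities of Theorem 2 also hold if the $k$-fair classifiers are replaced throughout by all classifiers with prescribed laws of $(\widehat Y,S_T)$, $|T|\le k$. The proof is the same, without centering the shifts. Approximately fair classifiers can thus be debiased without changing any DP regularizer.

### 5.1 Optimality of the Approximation Factor

**Theorem 3.** *For every $k$ there is $c>0$ such that the following holds for all $r\in[1,2]$ and $\epsilon\in(0,1)$. Some distribution with independent binary attributes satisfies (A1) with $\kappa=\frac14$, has $\|b-\frac12\|_\infty\le\epsilon$ and $0<\alpha\le\omega\le\epsilon$, and has these two properties:*

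1. *Every accuracy-optimal $k$-fair classifier erases a group and has $W\ge1/32$.*
2. *Every $k$-fair classifier has $A\ge cL\alpha$ or $W\ge cL\omega$.*

*Proof.* See Appendix A.3.

Part 1 shows that protecting intersections of any fixed order does not prevent erasure, even when all groups start with nearly equal rates. Part 2 shows that the worst-case price of debiasing has order exactly $L$.

**Remark 2.** Condition (A2) cannot be dropped. Appendix A.3 gives strongly dependent attributes for which the best simultaneous factor is $\Omega(\alpha^{-1/2})$.

### 5.2 The Trade-off between Accuracy, Fairness and Bias

For $k=1$ we can describe the trade-off for each individual distribution. Let $\Psi(t)=|t|\log(1+|t|)$ and $b_j=\mathbb E[b\mid S_j]-\mathbb Eb$. Define

$$J_j(a,B,\epsilon)=\min\Bigl\{\mathbb E\Psi\bigl(u(S_j)/a\bigr):\ \mathbb Eu=0,\ \mathbb E|u|\le a,\ \|u\|_\infty\le B,\ 2\sum_x|b_j(x)+u(x)|\le\epsilon\Bigr\},$$

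with $\min\emptyset=\infty$. Each $J_j$ is a convex program involving only one attribute.

**Theorem 4.** *Let the attributes be independent, let (A1) hold with $r=1$, and let $0<a\le B$. Consider the inequality*
$$\sum_{j=1}^dJ_j(a,B,\epsilon)\le\log(1+B/a).\tag{3}$$

1. *If some classifier has $\max_j\mathrm{DDP}(\widehat Y,S_j)\le\epsilon$, $A\le\kappa a/4$ and $W\le\kappa B/4$, then (3) holds.*
2. *If (3) holds and $B\le\kappa/500$, then some classifier has $\max_j\mathrm{DDP}(\widehat Y,S_j)\le\epsilon$, $A\le500a$ and $W\le500B$.*

*Proof.* See Appendix A.4.

The left side of (3) measures how atypical the people whose predictions change must be. The right side is the amount of atypicality that the bound on bias permits.

## 6 Numerical Results

We give an exactly solvable example. Take three independent binary attributes, each with a 20% minority. Let $N$ count a person's minority memberships, and let the labels be deterministic with base rate $0.5-0.05N$.

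Every $1$-fair shift satisfies $\mathbb E[f\cdot(N-0.6)]=0.024$, and this equation is sufficient for shifts that depend only on $N$. The cheapest shift therefore fills the groups in decreasing order of $|N-0.6|$.

| Classifier | Acceptance rates for $N=0,1,2,3$ (%) | $A$ | $W$ |
|---|---|---|---|
| Unconstrained | 50, 45, 40, 35 | 0 | 0 |
| $1$-fair, accuracy-optimal | 50, 45, 48.6, **100** | 1.34% | **65%** |
| $1$-fair, optimal with $W\le20\%$ | 50, 45, 55, 55 | 1.60% | 20% |
| $1$-fair, minimax | 46.1, 48.9, 43.9, 38.9 | 3.91% | 3.91% |
| $3$-fair, accuracy-optimal | 50, 50, 50, 50 | 3.00% | 15% |

The last row shows the majority bias of Lei et al. (2024). The weaker, attribute-wise constraint harms the smallest group over four times as much. Here $\Gamma_1=1.6\%$, so erasure can also occur below the threshold of Theorem 1.

## 7 Conclusion

With overlapping attributes, accuracy-optimal DP-based learning can ignore the features of entire groups. Under (A1) and (A2), doing so saves at most a factor of order $L$ in excess error, and this order is attained. When disparities are small, one classifier serves every SA-DRO objective within that factor. Extending Theorem 4 to higher-order intersections remains open.

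## Limitations and Broader Impact

Our results concern population risks, binary labels and unrestricted randomized classifiers that observe $S$. We give no finite-sample guarantees and no experiments on real data. The constants are not optimized, and (A2) is restrictive when many attributes are correlated. For practice, the results suggest reporting the largest change that a fairness intervention makes to an intersectional group, since marginal audits do not reveal it.

## Appendix A: Proofs

We use four classical facts. The constants in them are absolute.

- **(F1)** For martingale differences $D_i$ in a Euclidean space and $1\le p\le2$, we have $\|\sum D_i\|_p\le C\|(\sum|D_i|^2)^{1/2}\|_p$ (Burkholder et al., 1972). For independent $D_i$, the reverse inequality also holds (Marcinkiewicz–Zygmund). The vector forms follow from the scalar ones by pairing with a Gaussian vector.
- **(F2)** For independent centered $\xi_i$ and $q\ge2$, we have $\|\sum\xi_i\|_q\le C\frac q{\log q}\max\{\|\sum\xi_i\|_2,(\sum\|\xi_i\|_q^q)^{1/q}\}$ (Johnson et al., 1985).
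- **(F3)** Let $\mathrm{CVaR}_\tau(Z)=\max\{\mathbb E[vZ]:0\le v\le1/\tau,\ \mathbb Ev=1\}$. If $\mathrm{CVaR}_\tau(Z)\le\mathrm{CVaR}_\tau(Z')$ for all $\tau\in(0,1]$, which is the increasing convex order, then some coupling has $Z\le\mathbb E[Z'\mid Z]$ (Strassen, 1965).
- **(F4)** For independent symmetric $\xi_j$ with sum $X$, and $x>0$, Lévy's inequalities give $\mathbb P(\max_n\sum_{j\le n}\xi_j>x)\le\mathbb P(|X|>x)$ and $\mathbb P(\max_j|\xi_j|>x)\le2\mathbb P(|X|>x)$.

### A.1 Proof of Theorem 1

Suppose that $h$ erases no group, and let $g$ attain $\Gamma_k$. For small $t>0$, the shift $f_t=(1-t)f_h+tg$ is feasible. Let $h_t$ realize it at least cost. Since

$$b+f_t\sim(1-t)(b+f_h)+t\,\mathbb Eb,$$

the laws of $(\widehat Y,S_T)$ under $h_t$ are those obtained by replacing the output of $h$ by a coin with probability $t$. Hence $\Phi(h_t)\le\Phi(h)$. The Lipschitz property and convexity give

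$$c_s(f_t(s))\le c_s\bigl((1-t)f_h(s)\bigr)+t|g(s)|\le(1-t)\Delta_h(s)+t|g(s)|.$$

Thus $A(h_t)\le(1-t)A(h)+t\Gamma_k<A(h)$, a contradiction.

Put $\rho_j=\rho_{TV}(\widehat Y_0,S_j)$ and $\rho=\max_j\rho_j$. Jensen's inequality gives $\Gamma_1\ge\rho$. Conversely, the signed measure $\mathbb E[g_0\mid S_j]P_{S_j}$ has positive and negative parts of mass $\rho_j/2$. Adding a common measure to both parts, write it as $\frac\rho2(\nu_j^+-\nu_j^-)$ with probability measures $\nu_j^\pm$. Then $g=\frac\rho2(\bigotimes_j\nu_j^+-\bigotimes_j\nu_j^-)/P_S$ satisfies $g\sim g_0$ and $\mathbb E|g|\le\rho$. ∎

### A.2 Proof of Theorem 2

In the next three lemmas, $S$ has a product law $\mu$, and $C$ depends only on $k$. We fix $q\ge2$ and put $p=q/(q-1)$ and $L=(q/\log q)^k$.

For a set $I$ of attributes, let $\mathcal Z_I=\{(i,x):i\in I,\ x\in\mathcal S_i\}$, where $(i,x)$ has mass $\mu_i(x)$. A *slice* $\sigma$ of a product of finite measure spaces is obtained by fixing some of the coordinates, possibly all or none. Let $\|H\|_\sigma$ be the $L^2$ norm of $H$ in the free coordinates, or its absolute value if none is free. Put $\|H\|_*=\max_\sigma\|H\|_\sigma$.

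**Lemma 1 (Stopping).** *Let $\mathcal Z'$ be a product of at most $k-1$ finite measure spaces, and let $H$ be a function on $\mathcal Z_I\times\mathcal Z'$ with $\|H\|_*\le\beta$. Put $H_i(x,z)=H((i,x),z)-\mathbb EH((i,S_i),z)$. There are weights $w_i(z)\in[0,2]$, of mean one and depending only on $(S_j)_{j\in I,\,j<i}$, such that for every value of $S_I$,*
$$\Bigl\|\sum_{i\in I}w_i(\cdot)H_i(S_i,\cdot)\Bigr\|_*\le(2^{k+1}+4)\beta.$$

*Proof.* Assume $\beta>0$. For each slice $\sigma$ of $\mathcal Z'$, the hypothesis gives

$$\|H_i(x,\cdot)\|_\sigma\le2\beta,\qquad\sum_i\mathbb E\|H_i(S_i,\cdot)\|_\sigma^2\le\beta^2.$$

Let $M_i$ denote the partial sums of the weighted series. Let $E_i(z)$ be the event that $\|M_j\|_\sigma\le2^{k+1}\beta$ for all $j<i$ and all slices $\sigma$ through $z$. Set $w_i(z)=\mathbf 1_{E_i(z)}/\mathbb P(E_i(z))$.

Suppose that all weights before time $i$ are at most $2$. On each slice, $(M_j)_{j<i}$ is then a Hilbert-valued martingale with second moment at most $4\beta^2$. At most $2^{k-1}$ slices pass through $z$. Doob's inequality gives $\mathbb P(E_i(z)^c)\le2^{k-1}\cdot4/4^{k+1}\le\frac12$, so $w_i\le2$.

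When the norm of a slice first exceeds $2^{k+1}\beta$, all later weights on that slice vanish. The last increment has norm at most $4\beta$. ∎

Write $[g]_p=\min\{\|f\|_p:f\sim g\}$, and define $[g]_\infty$ in the same way.

**Lemma 2 (Two norms).** *For every $g$ there is $F\sim g$ with $\|F\|_\infty\le C[g]_\infty$ and $\|F\|_p\le CL[g]_p$.*

*Proof.* Let $\mathbb E_i$ and $\mathbb E_I$ average over $S_i$ and $S_I$. The Hoeffding components of $g$ are

$$g_T=\prod_{i\in T}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin T}\mathbb E_i\,g.$$

We have $f\sim g$ exactly when $f_T=g_T$ for all $|T|\le k$. We may assume $\|g\|_\infty=[g]_\infty=:B$. Choose $f\sim g$ with $\|f\|_p=[g]_p$.

*Step 1: reduction to blocks.* Fix $1\le m\le k$ and a partition $\chi$ of the attributes into blocks $I_1,\dots,I_m$. Call $T$ *rainbow* if it has exactly one element in each block. We will construct $F^\chi$ such that

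- $\|F^\chi\|_\infty\le CB$ and $\|F^\chi\|_p\le CL\|f\|_p$;
- its components of size $m$ equal $g_T$ for rainbow $T$ and vanish otherwise.

If a block is empty, take $F^\chi=0$.

To see that this suffices, note that $U_\rho=\prod_i(\rho\,\mathrm{Id}+(1-\rho)\mathbb E_i)$, for $\rho\in[0,1]$, contracts $L^p$ and $L^\infty$. It multiplies component $T$ by $\rho^{|T|}$. Inverting a Vandermonde matrix gives a combination $\Theta_m$ of $U_0,U_{1/k},\dots,U_1$ that keeps the components of size $m$ and removes the others of size at most $k$. Its norm is at most $C$ on both spaces.

If attributes are assigned to blocks independently and uniformly, a set of size $m$ is rainbow with probability $m!/m^m$. Hence

$$F=\mathbb Eg+\sum_{m=1}^k\frac{m^m}{m!}\,\Theta_m\mathbb E_\chi F^\chi$$

has the required properties.

*Step 2: construction.* On $\mathcal Z_{I_1}\times\dots\times\mathcal Z_{I_m}$, define

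$$G^0((i_1,x_1),\dots,(i_m,x_m))=g_{\{i_1,\dots,i_m\}}(x_1,\dots,x_m).$$

A slice fixes a set $U$ of attributes and their values. The function $\sum_{T\supseteq U}g_T=\prod_{i\in U}(\mathrm{Id}-\mathbb E_i)g$ is bounded by $2^mB$. Once the values on $U$ are fixed, its terms are orthogonal in the remaining variables. Thus $\|G^0\|_*\le2^mB$.

For $l=1,\dots,m$, apply Lemma 1 to $G^{l-1}$ with $I=I_l$, separately for each value of the earlier blocks. Call the resulting sum $G^l$. It depends on $S_{I_1},\dots,S_{I_l}$ and on a point of $\mathcal Z_{I_{l+1}}\times\dots\times\mathcal Z_{I_m}$. In the end, $G^m$ is a function of $S$ with $|G^m|\le CB$. Set

$$F^\chi=\prod_{l=1}^m(\mathrm{Id}-\mathbb E_{I_l})\,G^m.$$

*Step 3: components.* The last product keeps exactly the components that meet every block. Among sets of size $m$, these are the rainbow sets.

For $i\in I_l$, let $\Pi_i=(\mathrm{Id}-\mathbb E_i)\mathbb E_{I_l\setminus\{i\}}$. In the sum defining $G^l$, term $j\ne i$ is removed by $\mathbb E_j$, and the weight of term $i$ averages to one. So $\Pi_iG^l$ equals $G^{l-1}$, centered in its $\mathcal Z_{I_l}$ argument and evaluated there at $(i,S_i)$.

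Apply $\Pi_{i_m},\dots,\Pi_{i_1}$ in this order. By linearity, the rainbow component of $G^m$ is $G^0$ centered in every argument. Since $G^0$ is already centered, this is $g_T$.

*Step 4: the $L^p$ bound.* Let $V^l$ be the random vector, indexed by $(i_{l+1},\dots,i_m)$, whose entries are the values of $G^l$ at $((i_{l+1},S_{i_{l+1}}),\dots,(i_m,S_{i_m}))$. Condition on all blocks except $I_l$. Then $V^l$ is a sum of martingale differences $D_i$, $i\in I_l$, and

$$\sum_i|D_i|^2\le4\,|V^{l-1}-\mathbb E_{I_l}V^{l-1}|^2.$$

By (F1), $\|V^l\|_p\le C\|V^{l-1}\|_p$. Now $V^m=G^m$ and $V^0=(f_T)_{T\text{ rainbow}}$. Applying the reverse inequality in (F1) conditionally, one block at a time, gives

$$\|G^m\|_p\le C\|V^0\|_p\le C\Bigl\|\sum_{T\text{ rainbow}}f_T\Bigr\|_p=C\|\Pi_{I_1}\cdots\Pi_{I_m}f\|_p,$$

where $\Pi_I=\sum_{i\in I}\Pi_i$.

It remains to recall the Bourgain–Kwapień bound on $\Pi_I$. For a function $\varphi$ of $S_I$, orthogonality gives $\|\Pi_I\varphi\|_2\le\|\varphi\|_q$. Interpolation between $q=2$ and $q=\infty$ gives $(\sum_i\|\Pi_i\varphi\|_q^q)^{1/q}\le2\|\varphi\|_q$. By (F2), $\Pi_I$ has norm at most $Cq/\log q$ on $L^q$. It is self-adjoint, so the same holds on $L^p$. Fubini's theorem now gives $\|G^m\|_p\le CL\|f\|_p$. ∎

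**Lemma 3 (All scales).** *For every $g$ there is $F\sim g$ such that, for all $f\sim g$ and all $\beta\ge0$,*
$$\|(|F|-C\beta)_+\|_p\le CL\,\|(|f|-\beta)_+\|_p.\tag{4}$$

*Proof.* Let $\mathcal E(\beta)=\min\{[g-v]_p:[v]_\infty\le\beta\}$. This function is continuous, bounded and nonincreasing. Clipping $f$ shows that $\mathcal E(\beta)\le\|(|f|-\beta)_+\|_p$.

If $[g]_\infty=0$, take $F=0$. Otherwise put $\beta_0=[g]_\infty$. Given $\beta_i>0$, let $\mathcal E_i=\mathcal E(\beta_i/2)>0$, and let $\beta_{i+1}$ be the least $\beta\ge0$ with $\mathcal E(\beta)\le2\mathcal E_i$. Then $\beta_{i+1}\le\beta_i/2$. If $\beta_{i+1}>0$, then also $\mathcal E_{i+1}>2\mathcal E_i$. So the sequence reaches some $\beta_n=0$.

Let $v_i$ attain $\mathcal E(\beta_i)$, with $v_0=g$ and $v_n=0$. Then

$$[v_i-v_{i+1}]_\infty\le2\beta_i,\qquad[v_i-v_{i+1}]_p\le4\mathcal E_i.$$

Apply Lemma 2 to each difference, and let $F$ be the sum of the results.

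Fix $\beta$. By geometric summation, the terms with $\beta_i<2\beta$ have total sup norm at most $C\beta$. Every other term has $\mathcal E_i\le\mathcal E(\beta)$, so these terms have total $L^p$ norm at most $CL\mathcal E(\beta)$. ∎

**Completing the proof.** Constants may now depend on $\kappa$. Take $q$ from (2), so that $r\le p\le2$.

With $w=P_S/\mu$, we have $f\sim g$ under $P_S$ exactly when $wf\sim wg$ under $\mu$. Apply Lemma 3 to $wg_0$ and divide by $w$. By (A2), this gives $F\sim g_0$ satisfying (4) under $P_S$.

Let $h$ be $k$-fair and put $f=f_h$. If $\beta\ge|\mathbb Ef|$, then (1) and (4), applied to $f-\mathbb Ef$ at level $2\beta$, give

$$\|(|F|-C\beta)_+\|_p\le CL\,\|f\mathbf 1\{|f|>\beta\}\|_p.\tag{5}$$

First take $h$ minimax and $\beta=(\omega/\kappa)^{1/r}\ge\|f\|_\infty$. Then $\|F\|_\infty\le C\omega^{1/r}$, which is at most $\kappa$ when $\omega$ is small enough. So $F$ is a feasible shift. Let $h^\circ$ realize it at least cost. This classifier is $k$-fair, has mean shift $\mathbb EF=0$, and satisfies $\Delta_{h^\circ}\le|F|^r/\kappa\le C\omega$.

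Now take any $k$-fair $h$ and any $\tau\in(0,1]$. Put $m=\mathrm{CVaR}_\tau(\Delta_h)/\kappa\ge\alpha$ and $\beta=m^{1/r}$. By (A1), $\mathrm{CVaR}_\tau(|f|^r)\le m$. Consequently,

$$|\mathbb Ef|\le\beta,\qquad\mathbb P(|f|>\beta)\le\tau,\qquad\mathbb E|f|^r\mathbf 1\{|f|>\beta\}\le\tau m.$$

Since $|f|\le1$ and $p\ge r$, the right side of (5) is at most $CL(\tau m)^{1/p}$. For every density $0\le v\le1/\tau$, it follows that

$$(\mathbb Ev|F|^r)^{1/r}\le(\mathbb Ev|F|^p)^{1/p}\le Cm^{1/r}+CLm^{1/p}.$$

If $p>r$, then $q=2+\log(1/\alpha)$, and so $m^{1/p-1/r}\le\alpha^{-1/q}\le e$. In all cases, $r-1\le1/(q-1)$ gives $L^{r-1}\le(2q)^{k/(q-1)}\le4^k$. Therefore

$$\mathrm{CVaR}_\tau(\Delta_{h^\circ})\le CL\,\mathrm{CVaR}_\tau(\Delta_h)\quad\text{for all }\tau\in(0,1].$$

By (F3), there is a Markov kernel $K$ on $\mathcal S$ with $P_SK=P_S$ and $\Delta_{h^\circ}\le CL\,K\Delta_h$. To obtain it, draw the second coupled value given the first, and then draw a group from $P_S$ conditioned on that value.

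If $D(Q\|P_S)\le\delta$, data processing gives $D(QK\|P_S)\le\delta$. Hence

$$\mathbb E_Q\Delta_{h^\circ}\le CL\,\mathbb E_{QK}\Delta_h\le CL\,R_{D,\delta}(h).\qquad∎$$

### A.3 Proofs of Theorem 3 and Remark 2

Constants here depend only on $k$. Let $\mathbf X$ be uniform on $[0,1]$ and independent of $S$. Given $b$ with values in $[\frac14,\frac34]$, set

$$2\eta(x,s)-1=\operatorname{sign}(b(s)-x)\,|b(s)-x|^{r-1}.$$

The Bayes rates are then $b$, and $c_s(t)=|t|^r/r$. So (A1) holds with $\kappa=\frac14$.

**Construction.** Let $q_0$ be given by (2) with $\epsilon$ in place of $\alpha$. For small constants $c_1,c_2>0$, put

$$\Lambda=q_0^k,\qquad\lambda=c_1/\Lambda,\qquad M=(k+1)\lceil q_0/\log q_0\rceil,\qquad\theta=c_2\epsilon.$$

Let the $S_j$ be independent Bernoulli$(\lambda/d)$ variables, with $N=\sum_jS_j$ and $\pi_n=\mathbb P(N=n)$. For large $d$,

$$\lambda^n/(2\,n!)\le\pi_n\le\lambda^n/n!\qquad(n\le M).$$

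The falling factorials satisfy $\mathbb E(N)_n\le\lambda^n$ for all $n$, and hence $\|(N)_k\|_2\le C$. Put

$$f_1=\theta\bigl(\mathbf 1\{N=M\}-\tfrac{\pi_M}{\pi_0}\mathbf 1\{N=0\}\bigr),\qquad\sigma=\theta\pi_MM^k.$$

For $|T|\le k$, the probability $\mathbb P(S_T=s_T\mid N)$ is a polynomial in $N$ of degree at most $k$. So two functions of $N$ are equivalent under $\sim$ if their integrals against all such polynomials agree.

Take distinct nodes $x_0,\dots,x_k\in\{0,\dots,d\}$, with Lagrange basis $\ell_0,\dots,\ell_k$. The function $u(N)$ supported on these nodes and given by

$$u(x_i)\,\pi_{x_i}=\theta\pi_M\bigl(\ell_i(M)-\ell_i(0)\bigr)\tag{6}$$

therefore satisfies $u\sim f_1$.

Let $\psi$ be this function for the nodes $0,\dots,k$. Since $|\ell_i(M)|\le M^k$,

$$\|\psi\|_\infty\le C\sigma/\lambda^k\le C\theta.$$

Choose $c_2$ so that $\theta$ and $\|\psi\|_\infty$ are at most $\epsilon/4$. Set $b=\frac12-\psi$, so that $g_0=\psi$. Both $\psi$ and $f_1$ are feasible fair shifts, which gives

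$$\alpha\le\omega\le\|\psi\|_\infty^r/r\le\epsilon,\qquad\alpha\le2\theta^r\pi_M.$$

By (1), every fair shift $f$ satisfies

$$\mathbb E[(f-\mathbb Ef)(N)_k]=\theta\pi_M(M)_k\ge c_3\sigma,\qquad c_3=k!/k^k.\tag{7}$$

**Part 1.** Cauchy–Schwarz in (7), together with $c_s(t)\ge t^2/2$, gives $\alpha\ge c\sigma^2$. This stays bounded away from zero as $d\to\infty$.

For the nodes $x_i=i\lfloor d/k\rfloor$, the right side of (6) tends to zero. Thus $\Gamma_k\to0$. For large $d$, Theorem 1 shows that every optimal fair classifier erases a group. That group has $|f|\ge\frac14$ and burden at least $1/32$.

**Part 2.** We have $\log(1/\pi_M)\le\log2+M\log(M/\lambda)\le Cq_0$. Together with $c\sigma^2\le\alpha\le\epsilon$, this gives $q_0\le q\le Cq_0$. Hence $L\le C\min\{M^k,\Lambda\}$.

If $W(h)>\Lambda\omega$, we are done. Otherwise $f=f_h$ satisfies $\|f\|_\infty\le\Lambda\|\psi\|_\infty\le C'\Lambda\sigma/\lambda^k$, where $C'$ does not depend on $c_1$. Using $(N)_k\le k!+(N)_{k+1}$ in (7), we get

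$$c_3\sigma\le(1+k!)\|f\|_1+C'\Lambda\lambda\sigma.$$

Choose $c_1\le\min\{\frac12,c_3/(2C')\}$. Then $\|f\|_1\ge c\sigma$, so $A(h)\ge c\sigma^r$. Since $(r-1)q_0\le2$,

$$A(h)/\alpha\ge c\,\pi_M^{r-1}M^{kr}\ge cM^k\ge cL.\qquad∎$$

**Remark 2.** Take $k=1$, deterministic labels and $d\ge2$ exchangeable binary attributes with full support, such that

$$\mathbb P(N=0)=\mathbb P(N=1)=\tfrac12(1-d^{-2}),\qquad\mathbb P(N=d)\ge\tfrac12d^{-2}.$$

Let $\psi=(\mathbf 1\{N=1\}-\mathbf 1\{N=0\})/(4d)$ and $b=\frac12-\psi$. Then $\omega\le1/(4d)$, and $\sigma:=\mathbb E[\psi N]$ lies in $[1/(16d),1/(8d)]$.

Moving acceptance mass $\sigma/d$ from $N=0$ to $N=d$ is feasible and fair, so $\alpha\le2\sigma/d$. Every fair shift has $\mathbb E[f\cdot(N-\mathbb EN)]=\sigma$. This gives both $\alpha\ge\sigma/d$ and $\sigma\le3A+W/d$.

Thus $W\ge1/32\ge d\omega/8$ or $A\ge\sigma/6\ge d\alpha/12$. Finally, $d$ has order $\alpha^{-1/2}$. ∎

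### A.4 Proofs of Theorem 4 and Corollary 1

The function $\Psi$ is even and convex. For $v\ge-1$,

$$\tfrac12\Psi(v)\le(1+v)\log(1+v)-v\le2\Psi(v).\tag{8}$$

For $v\ge0$, this follows from $2v/(2+v)\le\log(1+v)\le v$. For $v\le0$, it follows because the middle term lies between $v^2/2$ and $v^2$. Write $\mathrm{Ent}(\varrho)=\mathbb E[\varrho\log\varrho]$ for a density $\varrho$.

**Part 1.** The shift $f$ satisfies $\mathbb E|f|\le a/4$ and $\|f\|_\infty\le B/4$. Let $f^\pm$ be its positive and negative parts. Then $\varrho^\pm=1+4(f^\pm-\mathbb Ef^\pm)/a$ are densities bounded by $1+B/a$.

Put $v_j^\pm=\mathbb E[\varrho^\pm\mid S_j]-1$. Relative entropy with respect to a product law is superadditive, so (8) gives

$$\sum_j\mathbb E\Psi(v_j^\pm)\le2\sum_j\mathrm{Ent}(1+v_j^\pm)\le2\,\mathrm{Ent}(\varrho^\pm)\le2\log(1+B/a).$$

The function $u_j=\mathbb E[f\mid S_j]-\mathbb Ef=a(v_j^+-v_j^-)/4$ is feasible for $J_j$. By convexity, $\Psi(u_j/a)\le\frac14(\Psi(v_j^+)+\Psi(v_j^-))$. Summing over $j$ proves (3).

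**Corollary 1.** Suppose $\alpha\le\Gamma_1$. The argument just given applies to an optimal fair shift with $a=4\Gamma_1$ and $B=4$, and there $u_j=-b_j$. By Jensen's inequality, each attribute with $\mathbb E|b_j|\ge\Gamma_1/2$ contributes at least $\Psi(1/8)>1/70$. The total is at most $\log(1+1/\Gamma_1)$, contrary to the hypothesis. So $\alpha>\Gamma_1$, and Theorem 1 applies.

**Part 2.** Let $u_j$ attain $J_j$, and put $t=a/B\le1$. Since $c_s(x)\le|x|$ and $500B\le\kappa$, it suffices to show that $(u_j/500)_j$ belongs to the compact convex set

$$\{(\mathbb E[f\mid S_j]-\mathbb Ef)_j:\ \mathbb E|f|\le a,\ \|f\|_\infty\le B\}.$$

Take centered functions $\varphi_j(S_j)$ with sum $\varphi\ne0$. By Lagrange duality, the support function of this set at $(\varphi_j)_j$ is

$$\min_{m\ge0}\{am+B\,\mathbb E(|\varphi|-m)_+\}.$$

Rescale $\varphi$ so that this equals $a$. Then $\mathbb E(|\varphi|-1)_+\le t$. By separation, we need only prove $\sum_j\mathbb E[u_j\varphi_j]\le500a$.

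Let $S'$ be an independent copy of $S$. Put $\xi_j=\varphi_j(S_j)-\varphi_j(S_j')$ and $X=\sum_j\xi_j$. Then $\mathbb E[u_j\varphi_j]=\mathbb E[u_j(S_j)\xi_j]$ and $\mathbb E(|X|-2)_+\le2t$. In particular, $\mathbb P(|X|>34)\le t/16$.

*Large values.* For $x\ge34$, (F4) gives $\mathbb P(\max_j|\xi_j|>x)\le2\mathbb P(|X|>x)\le\frac18$. By independence, $\sum_j\mathbb P(|\xi_j|>x)\le4\mathbb P(|X|>x)$. Integrating,

$$\sum_j\mathbb E|\xi_j|\mathbf 1\{|\xi_j|>34\}\le4\,\mathbb E|X|\mathbf 1\{|X|>34\}\le9t.$$

Since $|u_j|\le B$, these values contribute at most $9a$.

*Small values.* Let $\zeta_j=\xi_j\mathbf 1\{|\xi_j|\le34\}$ and $Z=\sum_j\zeta_j$. By symmetry, $2\zeta_j-\xi_j$ has the law of $\xi_j$. So $Z$ is the average of two variables distributed as $X$, and $\mathbb E(|Z|-2)_+\le2t$. By Jensen's inequality, the same bound holds for every subsum.

By (F4), the walk $\sum_{j\le n}\zeta_j$ rises more than $34$ above its value at any given time with probability at most $t/16$. Restart the walk at each such rise, which has size at most $68$. This gives $\mathbb P(Z>68n)\le(t/16)^n$. With $\theta=\log(8/t)/68$,

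$$\mathbb Ee^{\pm\theta Z}\le\sum_{n\ge0}(8/t)^{n+1}(t/16)^n=16/t.$$

The functions $z_j=\mathbb E[\zeta_j\mid S_j]$ are centered. Jensen's inequality and independence give $\sum_j\log\mathbb Ee^{\pm\theta z_j}\le\log(16/t)$.

Put $v_j^\pm=(u_j^\pm-\mathbb Eu_j^\pm)/a\ge-\frac12$, so that $u_j=a(v_j^+-v_j^-)$. Since $|v_j^\pm|\le\max\{u_j^\pm,\mathbb Eu_j^\pm\}/a$, (8) and Jensen's inequality give

$$\mathrm{Ent}(1+v_j^\pm)\le4\,\mathbb E\Psi(u_j^\pm/a).$$

The Gibbs variational inequality gives

$$\pm\theta\,\mathbb E[v_j^\pm z_j]\le\mathrm{Ent}(1+v_j^\pm)+\log\mathbb Ee^{\pm\theta z_j}.$$

Summing over $j$ and both signs, and using (3),

$$\frac\theta a\sum_j\mathbb E[u_jz_j]\le4\log(1+1/t)+2\log(16/t)\le7\log(8/t).$$

The small values thus contribute at most $476a$, and the total is at most $485a$. ∎
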